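\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\BB{\mathbb{B}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Optimal query bounds for convex optimization with non-adaptive statistical queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimizing an expected convex loss is known to require exponentially many statistical queries when all queries are chosen in advance, but the dependence on the accuracy has not been determined. We determine it in every fixed dimension. For Lipschitz losses on the $d$-dimensional unit ball and a sufficiently small inverse polynomial tolerance, the number of non-adaptive queries needed for excess risk $\alpha$ is $\alpha^{-d/2}$ up to logarithmic factors. This is the square root of the cost of grid search. For $d\ge5$, it cannot be attained by queries that are linear in the loss, such as values and gradients, since these require $\Omega(\alpha^{-(d-2)}/\log(1/\alpha))$ queries even with exact answers. With $r$ rounds of queries, we show that the optimal exponent lies between $d/(2r)$ and $d/(2r)+2$.
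\end{abstract}

\section{Introduction}

Many learning algorithms use their data only through averages. The statistical query model of Kearns \cite{kearns} describes this kind of access: the learner names a bounded function of one example and receives its expectation up to a tolerance $\tau$. Algorithms in this model can be run under local differential privacy \cite{klnrs}, and through secure aggregation \cite{bonawitz}, where the server sees only the sum of the clients' messages. In the latter setting, the number of queries is the number of entries in each message.

Stochastic convex optimization can be solved with few statistical queries if they are asked one after another. Gradient and cutting plane methods can both be implemented in this way \cite{fgv}. Every round of adaptivity, however, requires a new exchange with the clients. Smith, Thakurta and Upadhyay \cite{stu} therefore asked what convex learning costs without interaction. The obvious non-adaptive method evaluates the risk on a grid, which takes about $\alpha^{-d}$ queries for accuracy $\alpha$ in dimension $d$. It is natural to ask how far this exponent can be lowered.

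We first recall what is known. The non-interactive private protocol of \cite{stu} uses about $\alpha^{-(d+1)}$ clients for convex Lipschitz losses. Polynomial approximation gives better bounds for highly smooth losses and, in high dimension, for linear models \cite{wgsx}. For $d=1$, the approximate rank bound of \cite{gopalan} yields about $\alpha^{-2/3}$ non-adaptive queries. Lower bounds for methods that see only local information about the risk go back to Nemirovski \cite{nemirovski}. For arbitrary non-adaptive statistical queries, Dagan and Feldman \cite{df} proved a lower bound that is exponential in a small power of $\min\{d,1/\alpha\}$. It rules out polynomial complexity, but it stays bounded when $d$ is fixed and $\alpha\to0$. They also asked for lower bounds against several rounds of queries. As far as we know, the optimal exponent of $1/\alpha$ has not been identified, even for one round.

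This paper identifies the exponent for one round, and bounds it within an additive constant for every number of rounds. Let $Q_r(\alpha,\tau)$ be the least number of queries of tolerance $\tau$ with which a randomized $r$-round algorithm reaches excess risk $\alpha$ for all distributions of convex $1$-Lipschitz losses on the unit ball. We fix $d$ and $r$, and take $\tau=\alpha^{C}$ for a sufficiently large constant $C$. The results are as follows.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item For non-adaptive algorithms and every $d\ge1$,
\[
\frac{\alpha^{-d/2}}{\log(1/\alpha)}\lesssim Q_1(\alpha,\tau)\lesssim \alpha^{-d/2}\log^{d+4}(1/\alpha).
\]
The algorithm recovers the whole risk function uniformly. Its cost matches, up to logarithms, the number of bits needed to describe a single convex Lipschitz function to accuracy $\alpha$ \cite{bronshtein}.

\item A non-adaptive algorithm whose queries are linear in the loss needs
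\[
q\gtrsim \frac{\alpha^{-(d-2)}}{\log(1/\alpha)}
\]
queries, even when $\tau=0$. Hence, for $d\ge5$, no method that averages values, gradients, polynomial coefficients or random projections of the losses is optimal.

\item For algorithms with $r$ rounds,
\[
\frac{\alpha^{-\frac d{2r}}}{\log(1/\alpha)}\lesssim Q_r(\alpha,\tau)\lesssim \alpha^{-\frac d{2r}-2}\log^{d/2+3}(1/\alpha).
\]
\end{enumerate}

The difficulty in the upper bounds is that short descriptions of different losses cannot be averaged. We split each loss into local pieces that come from a common dictionary of polynomial size, with a bound on the sum of their Lipschitz constants. The pieces are Taylor polynomials of a smoothed loss, joined by a partition of unity. Constructions of this kind on a uniform grid, with control of first derivatives and of the total weight, are used in neural network approximation \cite{gkp,liyang}. Our partition instead follows the curvature of the individual loss, as do the ellipsoid coverings of \cite{abdelkader,aafm} in computational geometry. We then use a streaming technique \cite{ako,jst,jw} to draw random pieces from the population by non-adaptive queries, and estimate the risk by multilevel Monte Carlo \cite{heinrich}. The lower bounds for general queries come from communication complexity, whose study for convex optimization began with \cite{tl}.

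Section \ref{sec:main} defines the model and states the results. Theorems \ref{thm:one}, \ref{thm:linear} and \ref{thm:rounds} are proved in Sections \ref{sec:one}, \ref{sec:linear} and \ref{sec:rounds}. Section \ref{sec:conclusions} lists the questions that remain. The Appendix collects the standard tools that we use.

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\BB$ for the closed unit ball of $\RR^d$, and $\Omega=[-1,1]^d$. The standard basis vectors are $e_1,e_2,\dots$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order. For a function on $\Omega$, $\|\cdot\|_\infty$ is the supremum norm and $\Lip(\cdot)$ is the Lipschitz constant. Logarithms are natural unless a base is shown.

The letters $c$ and $C$ denote positive constants whose values may differ between occurrences. They depend only on $d$, and also on $r$ in statements about $r$ rounds. We write $X\lesssim Y$ or $X=O(Y)$ if $|X|\le CY$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

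We fix a smooth function $\chi$ on $\RR^d$ that equals $1$ on $\frac12\BB$ and is supported in the interior of $\BB$. We also fix $C_1\ge2$ such that, for every $y\in\RR^d$, the gradient and the Hessian of $z\mapsto\chi(z)\,y\cdot z$ have norm at most $C_1|y|$ everywhere.

\section{Query bounds for convex optimization}\label{sec:main}

Let $\mathcal L$ be the set of convex $1$-Lipschitz functions $\ell:\BB\to\RR$ with $\ell(0)=0$, equipped with the supremum norm. For a Borel probability measure $P$ on $\mathcal L$, the risk and its minimum are
\[
F(x)=\EE_{\ell\sim P}\,\ell(x),\qquad F^*=\min_{x\in\BB}F(x).
\]
Thus an example is identified with the loss that it defines. The condition $\ell(0)=0$ has no effect on the excess risk $F(x)-F^*$. When needed, we extend $\ell$ to a convex $1$-Lipschitz function on $\RR^d$ by
\begin{equation}\label{eq:extension}
\ell(x)=\min_{y\in\BB}\{\ell(y)+|x-y|\}.
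\end{equation}

\begin{definition}
A \emph{statistical query} is a Borel function $\varphi:\mathcal L\to[-1,1]$. A \emph{valid answer} with tolerance $\tau$ is any number within $\tau$ of $\EE\varphi(\ell)$. An \emph{$r$-round algorithm} draws a random seed and submits $r$ batches of queries, each determined by the seed and the answers to earlier batches. It then returns a point $\widehat x\in\BB$. It is \emph{$\alpha$-accurate} if, for every $P$ and every oracle that gives valid answers,
\[
\PP\bigl(F(\widehat x)\le F^*+\alpha\bigr)\ge 2/3.
\]
We denote by $Q_r(\alpha,\tau)$ the least $q$ for which some $\alpha$-accurate $r$-round algorithm makes at most $q$ queries in total. Algorithms with $r=1$ are called \emph{non-adaptive}.
\end{definition}

The main result gives the complexity of non-adaptive algorithms.

\begin{theorem}\label{thm:one}
For every $d\in\NN$ there are constants $c,C,\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and $0<\tau\le\alpha^C$,
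\[
\frac{c\,\alpha^{-d/2}}{\log(1/\tau)}\le Q_1(\alpha,\tau)\le C\alpha^{-d/2}\log^{d+4}(1/\alpha).
\]
The algorithm behind the upper bound produces a function $\widehat F$ such that $\sup_{\BB}|\widehat F-F|\le\alpha/2$ with probability at least $2/3$.
\end{theorem}

Call a query \emph{linear} if, on the smooth members of $\mathcal L$, it agrees with a linear functional on $C^\infty(\BB)$. Values and derivatives at a point, integrals against a fixed function, and linear combinations of these give linear queries.

\begin{theorem}\label{thm:linear}
For every $d\ge3$ there are constants $c,\alpha_0>0$ with the following property. For $0<\alpha\le\alpha_0$, every $\alpha$-accurate non-adaptive algorithm that uses only linear queries makes at least $c\,\alpha^{-(d-2)}/\log(1/\alpha)$ queries, even if $\tau=0$.
\end{theorem}

For several rounds, we have the following bounds.

\begin{theorem}\label{thm:rounds}
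For all $d,r\in\NN$ there are constants $c,C,\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and $0<\tau\le\alpha^C$,
\[
\frac{c\,\alpha^{-\frac d{2r}}}{\log(1/\tau)}\le Q_r(\alpha,\tau)\le C\alpha^{-\frac d{2r}-2}\log^{d/2+3}(1/\alpha).
\]
The lower bound holds for all $0<\tau\le1/2$.
\end{theorem}

Let us compare the three statements. On smooth losses, the answer to a linear query depends only on the risk $F$. Theorems \ref{thm:one} and \ref{thm:linear} show that, for $d\ge5$, an optimal algorithm must use information about $P$ beyond such linear measurements, although its goal depends only on $F$.

Theorem \ref{thm:rounds} shows that, for fixed $r$ and large $d$, using $r$ rounds divides the exponent by $r$ to leading order. In particular, no fixed number of rounds allows the number of queries and $1/\tau$ to be bounded by one polynomial in $d$ and $1/\alpha$. This gives a multi-round lower bound of the kind asked for in \cite{df}, for general convex losses.

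\begin{remark}
Suppose that $n$ clients hold one loss each and share a random seed. Apply Theorem \ref{thm:one} to their empirical distribution. Each client rounds its query values to integer multiples of $\tau$, and the sums of these integers give valid answers. Empirical risk minimization is therefore possible with one aggregated message of
\[
O\bigl(\alpha^{-d/2}\log^{d+4}(1/\alpha)\log(n/\alpha)\bigr)
\]
bits per client. The proof of Lemma \ref{lem:lower} shows that messages of $c\alpha^{-d/2}$ bits are needed already for two clients, even if the server reads them separately.
\end{remark}

\begin{remark}
The results concern the number of queries, and we make no claim about running time. The exponent $C$ in the tolerance grows quickly with $d$, and we have not optimized it. For $r\ge2$, Theorem \ref{thm:rounds} leaves a gap of $2$ in the exponent. Its upper bound is smaller than $\alpha^{-d/r}$, the size of a grid of spacing $\alpha^{1/r}$, when $d>4r$.
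\end{remark}

\section{Proof of Theorem \ref{thm:one}}\label{sec:one}

We first decompose a single convex function into local pieces. Next we show how to sample pieces by statistical queries. We then prove the lower bound and combine these results.

Let $\mathcal G$ be the set of convex $1$-Lipschitz functions $g$ on $\Omega$ with $\|g\|_\infty\le2\sqrt d$. For $g\in\mathcal G$, put $g^*(y)=\max_{x\in\Omega}\{y\cdot x-g(x)\}$. For $k\in\NN$ and $x\in\RR^d$, define
\begin{align*}
f_k(x)&=2^{-k}\log\left(\frac1{\operatorname{vol}\BB}\int_{\BB}\exp\bigl(2^k(y\cdot x-g^*(y))\bigr)\,dy\right),\\
\Phi_k(x)&=\sum_{i=1}^k2^i\Bigl(f_i(x)+\tfrac12|x|^2\Bigr),\qquad H_k(x)=\nabla^2\Phi_k(x).
\end{align*}
With the constant $C_0$ of Lemma \ref{lem:standard}, we introduce the norms and ellipsoids
\[
\|u\|_{k,x}=24C_0\bigl(u^{\mathsf T}H_k(x)u\bigr)^{1/2},\qquad E_k(x,t)=\{y\in\RR^d:\|y-x\|_{k,x}<t\}.
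\]
The last part of the next lemma is the self-concordance of the logarithmic Laplace transform, as in \cite{be}, together with its usual consequence \cite{nn}.

\begin{lemma}\label{lem:metric}
For every $g\in\mathcal G$ and $k\in\NN$, the following hold.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item $|f_k-g|\lesssim k2^{-k}$ on $\Omega$, and $f_k$ is smooth and convex with $|\nabla f_k|\le1$.
\item $2^k(I+\nabla^2f_k)\preceq H_k\preceq4^{k+1}I$ and $H_k\preceq H_{k+1}$.
\item $\int_{2\Omega}\det H_k(x)\,dx\lesssim2^{kd}$.
\item If $\|y-x\|_{k,x}\le12$, then $\frac12\|v\|_{k,x}\le\|v\|_{k,y}\le2\|v\|_{k,x}$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in\Omega$, the function $y\mapsto y\cdot x-g^*(y)$ is $2\sqrt d$-Lipschitz and at most $g(x)$. It equals $g(x)$ at a subgradient $y_0\in\BB$ of $g$ at $x$. It is therefore at least $g(x)-4\sqrt d\,2^{-k}$ on the ball $(1-2^{-k})y_0+2^{-k}\BB\subset\BB$, whose relative volume is $2^{-kd}$. Hence
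\[
0\le g(x)-f_k(x)\le(4\sqrt d+dk\log2)2^{-k}.
\]

For $x\in\RR^d$, let $Y_i$ have the log-concave density proportional to $\exp(2^i(y\cdot x-g^*(y)))$ on $\BB$, and put $V_i=2^i(Y_i-\EE Y_i)$. Differentiation gives
\[
\nabla f_i(x)=\EE Y_i,\qquad 2^i\nabla^2f_i(x)=\EE V_iV_i^{\mathsf T},\qquad 2^i\nabla^3f_i(x)[u,v,v]=\EE(u\cdot V_i)(v\cdot V_i)^2.
\]
Since $|Y_i|\le1$, this completes (1) and proves (2). The function $\Phi_k$ is strictly convex, so $\nabla\Phi_k$ is injective. It maps $2\Omega$ into a ball of radius $O(2^k)$, and (3) follows by a change of variables.

For (4), write $N_x(u)=(u^{\mathsf T}H_k(x)u)^{1/2}$. The Cauchy--Schwarz inequality and Lemma \ref{lem:standard}(1) give
\begin{equation}\label{eq:selfconc}
\bigl|\nabla^3\Phi_k(x)[u,v,v]\bigr|\le C_0\sum_{i=1}^k\bigl(\EE(u\cdot V_i)^2\bigr)^{1/2}\,\EE(v\cdot V_i)^2\le C_0N_x(u)N_x(v)^2.
\end{equation}
Let $u=y-x\ne0$ and $\nu(t)=N_{x+tu}(u)$, so that $\nu(0)\le1/(2C_0)$. By \eqref{eq:selfconc}, $|(1/\nu)'|\le C_0/2$, and hence $\nu\le1/C_0$ on $[0,1]$. Applying \eqref{eq:selfconc} again gives $|\frac d{dt}\log N_{x+tu}(v)^2|\le1$ for $v\neq0$. Thus the two norms differ by a factor of at most $e^{1/2}<2$.
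\end{proof}

We now build a partition of unity on these ellipsoids, by the usual construction for slowly varying norms \cite[Section 1.4]{hormander}. The estimate \eqref{eq:volume} below is a counterpart of the volume-sensitive bounds for caps of convex bodies in \cite{aafm}.

\begin{lemma}\label{lem:partition}
For each $k\in\NN$ there is a set $\mathcal P_k$ of at most $2^{Ck}$ functions from $\Omega$ to $[0,1]$ with the following property. For every $g\in\mathcal G$ there are $J\lesssim2^{kd/2}$ functions $\psi_{k,j}\in\mathcal P_k$ and affine functions $T_{k,j}$ such that
\[
\sum_{j=1}^J\psi_{k,j}=1\quad\text{on }\Omega,\qquad |T_{k,j}-g|\lesssim k2^{-k}\quad\text{on }\{\psi_{k,j}>0\}.
\]
\end{lemma}

\begin{proof}
Choose a maximal family of points $x_{k,1},\dots,x_{k,J}\in\Omega$ for which the ellipsoids $E_k(x_{k,j},1)$ are disjoint. These ellipsoids lie in $2\Omega$, and the family is finite by Lemma \ref{lem:metric}(2). If $E_k(x,t)$ meets $E_k(x',t)$ for some $t\le12$, then the norms at $x$ and $x'$ agree within a factor of $4$, and $\|x-x'\|_{k,x'}<5t$. By maximality, the ellipsoids $E_k(x_{k,j},5)$ therefore cover $\Omega$.

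If $E_k(x_{k,j},11)$ meets $E_k(x,11)$, then $E_k(x_{k,j},1)$ lies in $E_k(x,59)$ and has at least the volume of $E_k(x,1/4)$. Comparing volumes, we find that
\begin{equation}\label{eq:overlap}
\text{each }E_k(x,11)\text{ meets at most }236^d\text{ of the ellipsoids }E_k(x_{k,j},11).
\end{equation}
The volume of $E_k(x,1)$ is a constant times $\det H_k(x)^{-1/2}$. By disjointness and parts (3) and (4) of Lemma \ref{lem:metric},
\begin{equation}\label{eq:volume}
\sum_{j=1}^J\det H_k(x_{k,j})^{1/2}\lesssim\int_{2\Omega}\det H_k(x)\,dx\lesssim2^{kd}.
\end{equation}
Each summand is at least $2^{kd/2}$, so $J\lesssim2^{kd/2}$.

The affine map $x\mapsto24C_0H_k(x_{k,j})^{1/2}(x-x_{k,j})$ has coefficients of size $O(2^k)$. Round them to the nearest multiples of $1/(2d^2)$, and call the resulting map $A_{k,j}$. On $\Omega$, the rounding changes the value by at most $1$ in norm. Define on $\Omega$
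\[
b_{k,j}(x)=\max\{10-|A_{k,j}(x)|,0\},\qquad \psi_{k,j}=\frac{b_{k,j}}{\sum_ib_{k,i}}.
\]
The function $b_{k,j}$ is at least $4$ on $\Omega\cap E_k(x_{k,j},5)$ and vanishes outside $E_k(x_{k,j},11)$. In particular, the denominator is at least $4$. As $g$ varies, there are at most $2^{Ck}$ possible functions $b_{k,j}$. By \eqref{eq:overlap}, each $\psi_{k,j}$ is determined by a bounded number of them. This defines $\mathcal P_k$.

Let $T_{k,j}$ be the first order Taylor polynomial of $f_k$ at $x_{k,j}$, with its coefficients rounded to multiples of $2^{-k}$. There are at most $2^{Ck}$ possibilities for it. Since $0\preceq\nabla^2f_k\preceq2^{-k}H_k$, Taylor's formula and parts (1) and (4) of Lemma \ref{lem:metric} give
\begin{equation}\label{eq:taylor}
|T_{k,j}-g|\lesssim k2^{-k}\quad\text{on }\Omega\cap E_k(x_{k,j},12).
\end{equation}
This proves the lemma.
\end{proof}

Taking differences between consecutive levels gives the decomposition that we need. Its pieces are small in two senses: their absolute values have a small sum at each point, and their Lipschitz constants have a controlled total.

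\begin{lemma}\label{lem:atoms}
There are sets $\mathcal D_k$ of at most $2^{Ck}$ functions on $\Omega$, for $k\in\NN$, with the following property. For every $g\in\mathcal G$ there are finite families $(a_{k,j})_j$ in $\mathcal D_k$ such that, for all $k,K\in\NN$,
\begin{gather}
\Bigl\|g-\sum_{k=1}^K\sum_ja_{k,j}\Bigr\|_\infty\lesssim K2^{-K},\label{eq:remainder}\\
\Bigl\|\sum_j|a_{k,j}|\Bigr\|_\infty\lesssim k2^{-k},\qquad\sum_j\Lip(a_{k,j})\lesssim k\,2^{k(d-1)/2}.\label{eq:atoms}
\end{gather}
\end{lemma}

\begin{proof}
We use the objects constructed in the proof of Lemma \ref{lem:partition}. Put
\[
S_0=0,\qquad S_k=\sum_j\psi_{k,j}T_{k,j},\qquad a_{k,j}=\psi_{k,j}\,(T_{k,j}-S_{k-1}).
\]
Then $\sum_ja_{k,j}=S_k-S_{k-1}$. By \eqref{eq:taylor}, we have $\|g-S_k\|_\infty\lesssim k2^{-k}$ and $|a_{k,j}|\lesssim k2^{-k}\psi_{k,j}$ for $k\ge1$. This proves \eqref{eq:remainder} and the first bound in \eqref{eq:atoms}.

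For $k\ge2$, the function $a_{k,j}$ vanishes outside $E_k(x_{k,j},11)$, which is contained in $E_{k-1}(x_{k,j},11)$. By \eqref{eq:overlap} at levels $k$ and $k-1$, it is determined by a bounded number of the functions $b$ and $T$ from these two levels. There are thus at most $2^{Ck}$ possibilities for it, and the same holds for $k=1$. This defines $\mathcal D_k$.

To bound the Lipschitz constants, let $\sigma_k(x)=\|H_k(x)\|^{1/2}\ge1$. At each point, a bounded number of the $b_{k,j}$ are positive, and each of those has Lipschitz constant $O(\sigma_k(x))$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Hence $|\nabla\psi_{k,j}(x)|\lesssim\sigma_k(x)$ almost everywhere. For $k\ge2$, write
\[
a_{k,j}=\sum_i\psi_{k,j}\,\psi_{k-1,i}\,(T_{k,j}-T_{k-1,i}).
\]
Suppose that $\psi_{k,j}(x)\psi_{k-1,i}(x)>0$. Since $\sigma_{k-1}\le\sigma_k$, Lemma \ref{lem:metric}(4) shows that the Euclidean ball of radius $c/\sigma_k(x)$ about $x$ lies in both $E_k(x_{k,j},12)$ and $E_{k-1}(x_{k-1,i},12)$. Its intersection with $\Omega$ contains a cube with side length of order $1/\sigma_k(x)$. On this cube, the affine function $T_{k,j}-T_{k-1,i}$ is $O(k2^{-k})$ by \eqref{eq:taylor}. Its gradient is therefore $O(k2^{-k}\sigma_k(x))$. The product rule and Lemma \ref{lem:metric}(4) now give
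\[
\Lip(a_{k,j})\lesssim k2^{-k}\sigma_k(x_{k,j}),
\]
which also holds for $k=1$. Finally, all eigenvalues of $H_k$ are at least $2^k$, so that $\sigma_k\le2^{-k(d-1)/2}(\det H_k)^{1/2}$. By \eqref{eq:volume},
\[
\sum_j\Lip(a_{k,j})\lesssim k2^{-k}\,2^{-k(d-1)/2}\,2^{kd}=k\,2^{k(d-1)/2}.\qedhere
\]
\end{proof}

The set $\mathcal G$ is compact in the supremum norm. When a query uses Lemma \ref{lem:partition} or Lemma \ref{lem:atoms} up to level $K$, we first replace $g$ by its nearest point in a fixed finite $2^{-K}$-net of $\mathcal G$, breaking ties in a fixed order. This makes all choices Borel and changes only the constants.

The next lemma turns statistical queries into samples. It uses the random rescaling of \cite{ako,jst} and the duplication of coordinates from \cite{jw}. We give a full proof, because we need both a polynomially small bias and stability under adversarial errors in the answers.

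\begin{lemma}\label{lem:sampling}
Let $N$ be an integer larger than an absolute constant, let $\log N\le m\le N$, and let $\mathcal U$ be a set with at most $N$ elements. Let $\ell\mapsto p(\ell)$ be a Borel map from $\mathcal L$ to the probability vectors on $\mathcal U$. There is a non-adaptive procedure that makes $O(m\log^2N)$ queries of tolerance $N^{-22}$ and returns an element of $\mathcal U^m$, with the following property. For every $P$ and every $\mathcal E\subset\mathcal U^m$, writing $p=\EE p(\ell)$,
\[
\PP(\text{some valid answers lead to an output in }\mathcal E)\le p^{\otimes m}(\mathcal E)+1/N.
\]
\end{lemma}

\begin{proof}
Replace each $u\in\mathcal U$ by $N^6$ copies. This gives $n\le N^7$ indices. For a copy $j$ of $u$, put $w_j(\ell)=N^{-6}p_u(\ell)$ and $w_j=\EE w_j(\ell)$. Then $\sum_jw_j=1$ and $w_j\le N^{-6}$. Let $B=\lceil40\log N\rceil$.

\textbf{Step 1: one trial with exact answers.} Draw independent variables $s_j\ge1$ with $\PP(s_j>t)=1/t$ for $t\ge1$, and independent uniform words $\zeta_j\in\{-1,1\}^B$. Set
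\[
Y_b=\sum_jw_js_j\zeta_{jb},\qquad b=1,\dots,B.
\]
Let $A_i$ be the event that $\zeta_{ib}Y_b>0$ for all $b$. The trial returns $i$ if $A_i$ occurs and all the words are distinct. If there is no such $i$, it fails. Let $\pi_i$ be the probability that it returns $i$. We show that $\pi_i$ is almost proportional to $w_i$.

Define
\[
M=\max_bY_b,\qquad M_i=\max_b\sum_{j\ne i}w_js_j\zeta_{jb},\qquad M_i'=\max_b\Bigl(-\zeta_{ib}\sum_{j\ne i}w_js_j\zeta_{jb}\Bigr).
\]
Then $A_i=\{w_is_i>M_i'\}$. The variable $M_i'$ is independent of $s_i$ and has the same law as $M_i$.

The probability that $w_js_j<1/B$ for all $j\ne i$ is $\prod_{j\ne i}(1-Bw_j)\le e^{-B/2}$. Condition on $(s_j)$, and suppose instead that $w_js_j\ge1/B$ for some $j\ne i$. By symmetry, each of the $B$ sums defining $M_i$ is at least $1/B$ with probability at least $1/4$, and these sums are conditionally independent. Consequently,
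\[
\PP(M_i<1/B)\le e^{-B/2}+(3/4)^B\le2N^{-11}.
\]
Let $\omega(t)=1/\max\{t,1/B\}$. This function is bounded by $B$ and is $B^2$-Lipschitz. On $\{M_i'\ge1/B\}$ we have $\PP(A_i\mid M_i')=w_i\omega(M_i')$, and both sides always lie in $[0,1]$. Thus
\[
|\PP(A_i)-w_i\EE\omega(M_i)|\le2N^{-11}.
\]
Put $\mu=\EE\omega(M)$. We have $|M-M_i|\le w_is_i\le N^{-3}$ except with probability $N^{-3}$, so $|\EE\omega(M_i)-\mu|\le2B^2N^{-3}$. Two words coincide with probability at most $n^22^{-B}\le N^{-11}$. Summing these errors over $i$ gives
\begin{equation}\label{eq:bias}
\sum_i|\pi_i-\mu w_i|\le3N^{-4}+2B^2N^{-3}.
\end{equation}

With probability at least $3/4$, all $s_j$ are at most $4n$. Also $\EE\sum_jw_j\min\{s_j,4n\}=1+\log(4n)$. By Markov's inequality, $M\le4(1+\log(4n))$ with probability at least $1/2$. Hence $\mu\gtrsim1/\log N$. By \eqref{eq:bias}, a trial succeeds with probability at least $c/\log N$. Given success, the law of its output is within $O(N^{-3}\log^3N)$ of $w$ in total variation.

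\textbf{Step 2: repeated trials.} Run $T=\lceil Cm\log N\rceil$ independent trials, and return the elements of $\mathcal U$ that correspond to the first $m$ successes. If there are fewer successes, return anything. For large $C$, this has probability at most $e^{-2m}\le N^{-2}$ by the Chernoff bound. The law of the output is therefore within $O(N^{-2}\log^3N)$ of $p^{\otimes m}$ in total variation.

\textbf{Step 3: inexact answers.} A trial uses only the signs of the $Y_b$. We read them from the answers to the queries
\[
\varphi_b(\ell)=N^{-11}\sum_jw_j(\ell)\min\{s_j,N^{11}\}\zeta_{jb}\in[-1,1].
\]
The probability that $s_j>N^{11}$ for some index in some trial is at most $TnN^{-11}$. Some $w_j$ is at least $1/n$, and $s_j$ has a density bounded by $1$. Hence $|Y_b|\le N^{-11}$ for some $b$ in some trial with probability at most $2BTnN^{-11}$. Outside these events, $\EE\varphi_b(\ell)=N^{-11}Y_b$ exceeds $N^{-22}$ in absolute value, so all valid answers have the correct signs. The errors in Steps 2 and 3 add up to $O(N^{-2}\log^3N)\le1/N$.
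\end{proof}

We prove the lower bound for every number of rounds at once. The hard losses encode pointers in a tree of nested balls, and the minimizer of their average follows these pointers.

\begin{lemma}\label{lem:lower}
Let $d,r\in\NN$. For all sufficiently small $\alpha$ and all $0<\tau\le1/2$, we have $Q_r(\alpha,\tau)\gtrsim\alpha^{-d/(2r)}/\log(1/\tau)$.
\end{lemma}

\begin{proof}
Put $\kappa=1/(2C_1(r+1))\le1/8$ and $\rho=(9\alpha/\kappa^2)^{1/(2r)}$. Assume that $\alpha$ is so small that $\rho\le\kappa/4$. Let $\mathcal Y$ be a maximal $2\rho$-separated subset of $\kappa\BB$. Its size satisfies
\[
M\ge(\kappa/(2\rho))^d\gtrsim\alpha^{-d/(2r)}.
\]
Consider the tree whose nodes at depth $k\in\{0,\dots,r\}$ are the sequences $w=(y_0,\dots,y_{k-1})\in\mathcal Y^k$. Let $B_w$ be the open ball with center $c_w=\sum_{i<k}\rho^iy_i$ and radius $\rho^k$. The balls of the children of $w$ are disjoint and lie within distance $\rho^k/4$ of $c_w$. Thus the balls at each depth are disjoint.

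Give each node at depth less than $r$ a label $y(w)\in\mathcal Y$, which points to one of its children. Give each leaf a label $y(w)\in\{-\kappa e_1,\kappa e_1\}$. With $z_w=(x-c_w)/\rho^k$ for $w\in\mathcal Y^k$, define
\[
\ell_k(x)=\frac{|x|^2}4-\frac{r+1}2\,\rho^{2k}\sum_{w\in\mathcal Y^k}\chi(z_w)\,y(w)\cdot z_w,\qquad k=0,\dots,r.
\]
The gradient and the Hessian of the second term have norm at most $1/4$. After subtracting $\ell_k(0)$, we therefore have $\ell_k\in\mathcal L$ and $\nabla^2\ell_k\succeq I/4$. Let $P$ be the law of $\ell_k$ for a uniform $k\in\{0,\dots,r\}$.

Let $w_0,\dots,w_r$ be the path that follows the pointers from the root, and put $x^*=\sum_{k=0}^r\rho^ky(w_k)$. Then $|x^*-c_{w_k}|<\rho^k/2$ for each $k$, and hence
\[
\nabla\ell_k(x^*)=\frac{x^*}2-\frac{r+1}2\rho^ky(w_k),\qquad\nabla F(x^*)=0.
\]
By strong convexity, $F(\widehat x)\le F^*+\alpha$ implies $|\widehat x-x^*|\le\sqrt{8\alpha}<\kappa\rho^r$. Such a point lies in $B_{w_r}$, and the first coordinate of $\widehat x-c_{w_r}$ has the same sign as that of $y(w_r)$. It thus determines the label of the last node.

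Now let player $k$ hold the labels at depth $k$, which determine $\ell_k$. To answer a query $\varphi$, each player announces $\varphi(\ell_k)$ rounded toward zero to a multiple of $\tau$. The average of the announcements is a valid answer. An $\alpha$-accurate algorithm with $q$ queries therefore wins the game of Lemma \ref{lem:pointer} with probability at least $2/3$, with messages of $b=q\lceil\log_2(3/\tau)\rceil$ bits. That lemma gives $b\ge M/(18r^3)$.
\end{proof}

These lemmas give the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:one}]
The lower bound is Lemma \ref{lem:lower} with $r=1$. For the upper bound, extend the losses by \eqref{eq:extension}, so that their restrictions to $\Omega$ lie in $\mathcal G$. A function of $\ell$ bounded by $O(1)$ can be queried, after scaling, with error $O(\tau)$.

Let $\Gamma_k=2^{-k}\ZZ^d\cap\Omega$, and let $K$ be large. We claim that, if $\tau\le2^{-CK}$, then $O(K^42^{Kd/2})$ non-adaptive queries determine $F$ on $\Gamma_K$ within $O(K^22^{-K})$, with probability at least $2/3$. We treat high and low dimensions separately.

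\textbf{Case 1:} $d\ge3$. Partition $\Omega$ into congruent cubes of side $h=2^{-\lceil K/2\rceil}$. Let $\Pi$ replace a function by its average on each cube. We obtain $\Pi F$ within $O(\tau)$ from $O(2^{Kd/2})$ queries.

Apply Lemma \ref{lem:atoms} to each loss, and put $\widetilde a_{k,j}=a_{k,j}-\Pi a_{k,j}$. By \eqref{eq:remainder},
\begin{equation}\label{eq:split}
\Bigl\|F-\Pi F-\sum_{k=1}^KD_k\Bigr\|_\infty\lesssim K2^{-K},\qquad D_k=\EE\sum_j\widetilde a_{k,j}.
\end{equation}
We have $\|\widetilde a_{k,j}\|_\infty\le\sqrt d\,h\Lip(a_{k,j})$ and $|\widetilde a_{k,j}|\le|a_{k,j}|+\Pi|a_{k,j}|$. Hence \eqref{eq:atoms} gives, for every loss and every $k\le K$,
\[
\sum_j\|\widetilde a_{k,j}\|_\infty\le W_k:=CKh\,2^{k(d-1)/2},\qquad\Bigl\|\sum_j|\widetilde a_{k,j}|\Bigr\|_\infty\lesssim K2^{-k}.
\]
Define a probability vector $p_k(\ell)$ as follows. For each nonzero $\widetilde a_{k,j}$, put mass $\|\widetilde a_{k,j}\|_\infty/W_k$ on the function $\widetilde a_{k,j}/\|\widetilde a_{k,j}\|_\infty$. Put the remaining mass on the zero function. All these functions belong to a set of size at most $2^{CK}$ that does not depend on $\ell$. If $U$ has law $\EE p_k(\ell)$, then for each $x\in\Omega$,
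\[
|U(x)|\le1,\qquad W_k\,\EE U(x)=D_k(x),\qquad\EE U(x)^2\le\EE|U(x)|\lesssim K2^{-k}/W_k.
\]

For each $k\le K$, apply Lemma \ref{lem:sampling} with $m=\lceil K2^{Kd/2}\rceil$ and $N=2^{CK}$. Let $\widehat D_k$ be $W_k$ times the average of the $m$ functions returned. This takes $O(K\cdot mK^2)=O(K^42^{Kd/2})$ queries in total. Apply Lemma \ref{lem:standard}(2) with $t=CK$, and take a union bound over $k$ and $x\in\Gamma_K$. The additional failure probability from Lemma \ref{lem:sampling} is at most $K/N$. With probability at least $2/3$, we obtain for all these $k$ and $x$
\[
|\widehat D_k(x)-D_k(x)|\lesssim\bigl(K2^{-k}W_k2^{-Kd/2}\bigr)^{1/2}+W_k2^{-Kd/2}.
\]
Since $d\ge3$,
\[
2^{-k}W_k\lesssim K2^{-K/2}2^{K(d-3)/2}=K2^{Kd/2-2K},\qquad W_k\lesssim K2^{Kd/2-K}.
\]
The error at each level is thus $O(K2^{-K})$. Summing over $k$ and using \eqref{eq:split} proves the claim in this case.

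\textbf{Case 2:} $d\le2$. Let $k_0=\lceil K/2\rceil$, and query $F$ at every point of $\Gamma_{k_0}$. For $k_0<k\le K$ and $x\in\Gamma_k\setminus\Gamma_{k-1}$, let $u=u(x)$ have entry $2^{-k}$ where $2^kx$ is odd, and entry $0$ elsewhere. Then $x\pm u\in\Gamma_{k-1}$. Put
\[
\Delta_x(\ell)=\tfrac12\bigl(\ell(x+u)+\ell(x-u)\bigr)-\ell(x)\ge0.
\]
Fix one of the possible vectors $u$. The points with $u(x)=u$ lie on $O(2^{k(d-1)})$ lines parallel to $u$. On each line, the segments $[x-u,x+u]$ have disjoint interiors. Moreover, $\Delta_x(\ell)$ is $|u|/2$ times the difference between the slopes of the chords over the two halves of the segment. These slopes increase along the line and lie in $[-1,1]$, so the line contributes at most $|u|$ in total. Since $d\le2$,
\[
\sum_{x\in\Gamma_k\setminus\Gamma_{k-1}}\Delta_x(\ell)\lesssim2^{k(d-2)}\le2^{K(d-2)/2}\le1.
\]

We estimate the numbers $\Delta_x(F)=\EE\Delta_x(\ell)$ by the Count-Min sketch \cite{cm}. Assign the points of $\Gamma_k\setminus\Gamma_{k-1}$ independently and uniformly to $\lceil2^{Kd/2}\rceil$ buckets, and query the sum of $\Delta_x(\ell)$ over each bucket. The exact sum for the bucket of $x$ exceeds $\Delta_x(F)$ by a nonnegative amount with mean $O(2^{-K})$. Repeat this $CK$ times independently, and take the smallest answer for each $x$. By Markov's inequality and a union bound, with probability at least $2/3$ all the $\Delta_x(F)$, at all levels, are found within $O(2^{-K})$. The identity
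\[
F(x)=\tfrac12\bigl(F(x+u)+F(x-u)\bigr)-\Delta_x(F)
\]
then recovers $F$ level by level, and the maximal error grows by $O(2^{-K})$ at each level. We have used $O(K^22^{Kd/2})$ queries, which proves the claim in this case.

In both cases, define $\widehat F(x)$ to be the estimate at a nearest point of $\Gamma_K$. Choose $K$ with $2^K\asymp\alpha^{-1}\log^2(1/\alpha)$ so that $\|\widehat F-F\|_\infty\le\alpha/2$ on the event above. A minimizer of $\widehat F$ over $\BB$ then has excess risk at most $\alpha$. The number of queries is $O(\alpha^{-d/2}\log^{d+4}(1/\alpha))$, and $\tau\le\alpha^C$ is sufficient.
\end{proof}

\section{Proof of Theorem \ref{thm:linear}}\label{sec:linear}

We hide one perturbation of height $h$ among about $h^{-d}$ random perturbations of height roughly $h^2$. Comparing Gaussian laws in this way is a standard method for lower bounds on linear sketches; see, for example, \cite{pw}.

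\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $0<h\le1/2$, and let $v_1,\dots,v_n$ be a maximal $2h$-separated subset of $\frac12\BB$. Thus $n\asymp h^{-d}$. Put
\[
\beta(z)=\chi(z)z_1,\qquad\beta_j(x)=\beta\bigl((x-v_j)/h\bigr),\qquad\lambda=\sqrt{2\log(100n)},\qquad\kappa=\frac1{12C_1}.
\]
Draw independently a uniform index $i$, a uniform sign $s$, and a standard Gaussian vector $\xi\in\RR^n$. Define
\[
\ell(x)=\frac{|x-v_i|^2}8+\frac{\sqrt{h^2+|x-v_i|^2}}4+\kappa sh\,\beta_i(x)+\frac{\kappa h^2}\lambda\sum_{j=1}^n\xi_j\beta_j(x).
\]
The event $\mathcal A=\{\max_j|\xi_j|\le\lambda\}$ has probability at least $49/50$.

The Hessian of the first term is $I/4$. On $\mathcal A$, the Hessian of the last term has norm at most $1/12$, because the $\beta_j$ have disjoint supports. The second term is convex, and its Hessian is at least $I/(12h)$ on the support of $\beta_i$. The Hessian of the third term has norm at most $1/(12h)$. Hence $\ell$ is convex on $\mathcal A$. Its gradient on $\BB$ then has norm at most $\frac38+\frac14+\frac1{12}+\frac1{12}<1$. We take $P$ to be the point mass at $\ell-\ell(0)\in\mathcal L$.

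On $\mathcal A$, we also have
\[
\nabla\ell(v_i)=\kappa(s+h\xi_i/\lambda)e_1,\qquad |h\xi_i/\lambda|\le\tfrac12,\qquad\|\nabla^2\ell\|\lesssim1/h.
\]
A step of length $ch$ from $v_i$ in the direction $-se_1$ shows that $\ell(v_i)-\min_\BB\ell\ge c_2h$ for some constant $c_2>0$. Choose $h=2\alpha/c_2$. A point $\widehat x$ with excess risk at most $\alpha$ then satisfies $\ell(\widehat x)<\ell(v_i)$. By convexity, this implies
\begin{equation}\label{eq:sign}
s\,(\widehat x-v_i)\cdot e_1<0.
\end{equation}

Fix the seed of the algorithm, and let $\Lambda_1,\dots,\Lambda_q$ be its linear functionals. Give it the answers $\Lambda_t(\ell-\ell(0))$, whether or not $\mathcal A$ occurs. Let $\Pi$ be the orthogonal projection in $\RR^n$ onto the row space of the matrix with entries $\Lambda_t(\beta_j-\beta_j(0))$. Given $i$, the answers are a function of
\[
\Pi\bigl(\xi+s\lambda h^{-1}e_i\bigr).
\]
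The laws of this Gaussian vector for $s=1$ and $s=-1$ have total variation distance at most $\lambda h^{-1}|\Pi e_i|$. Since $\sum_i|\Pi e_i|^2=\operatorname{rank}\Pi\le q$, the probability of \eqref{eq:sign} is at most $\frac12+\frac12\lambda h^{-1}\sqrt{q/n}$. Averaging over the seed, we conclude that
\[
\frac23-\frac1{50}\le\frac12+\frac{\lambda}{2h}\sqrt{\frac qn}.
\]
Therefore $q\gtrsim nh^2/\lambda^2\gtrsim\alpha^{-(d-2)}/\log(1/\alpha)$.
\end{proof}

\section{Proof of Theorem \ref{thm:rounds}}\label{sec:rounds}

The algorithm keeps a parallelepiped that contains a minimizer, and replaces it in each round. After the parallelepiped is rescaled to a cube, a loss can be very steep compared with the desired accuracy. We therefore approximate its sublevel sets, whose complexity does not depend on the steepness.

\begin{lemma}\label{lem:sets}
Let $0<\eta\le1/2$. There are a set $\mathcal U$ of at most $\eta^{-C}$ functions from $\Omega$ to $[0,1]$ and an integer $J\lesssim(\eta^{-1}\log(1/\eta))^{d/2}$ with the following property. For each nonempty closed convex set $D\subset\RR^d$, some sum $\theta_D$ of $J$ elements of $\mathcal U$ satisfies
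\[
\mathbf 1\{\dist(z,D)\ge\eta\}\le\theta_D(z)\le\mathbf 1\{z\notin D\},\qquad z\in\Omega.
\]
\end{lemma}

\begin{proof}
Choose $k$ with $2^k\asymp\eta^{-1}\log(1/\eta)$ such that the error in Lemma \ref{lem:partition} is less than $\eta/2$. Let $\mathcal U$ consist of $\mathcal P_k$ and the constants $0$ and $1$. If $D$ does not meet $\Omega$, take $\theta_D=1$. Otherwise $g=\dist(\cdot,D)$ belongs to $\mathcal G$. In this case we put
\[
\theta_D=\sum_j\psi_{k,j}\,\mathbf 1\{T_{k,j}>\eta/2\}.
\]
This function has values in $[0,1]$. It vanishes where $g=0$ and equals $1$ where $g\ge\eta$. By the proof of Lemma \ref{lem:partition}, there are at most $2^{Ck}$ possible summands, and we add them all to $\mathcal U$. Padding with zeros gives exactly $J$ terms.
\end{proof}

In the rest of this section, we extend each loss by \eqref{eq:extension} and add $\dist(\cdot,\BB)$ to it. The losses and the risk $F$ are then convex and $2$-Lipschitz on $\RR^d$, and they are unchanged on $\BB$. Projection onto $\BB$ does not increase $F$, so $F^*$ is its global minimum. Fix a minimizer $x^*\in\BB$, and put $\kappa=1/(2d^{3/2})$.

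A \emph{localization at level $a>0$} consists of points $v,x_0\in2\BB$ and an invertible matrix $A$ such that
\begin{equation}\label{eq:localization}
x^*\in v+A\Omega,\qquad F\le F^*+a\quad\text{on }x_0+\kappa A\Omega.
\end{equation}
One round of queries improves a localization as follows.

\begin{lemma}\label{lem:step}
Let $C_2=2^{d+1}+1$, let $\gamma>0$ be sufficiently small, and let $\gamma\le\epsilon\le1/2$. Given $a$ and a localization at level $a$, one round of
\[
O\bigl(\epsilon^{-d/2}\gamma^{-2}\log^{d/2+3}(1/\gamma)\bigr)
\]
queries with tolerance $\gamma^C$ produces a localization at level $3C_2\epsilon a+8\gamma$, with probability at least $1-\gamma$.
\end{lemma}

\begin{proof}
Let $g_\ell$ be the subgradient of least norm of $\ell$ at $x_0$, and put
\[
R_\ell(x)=\ell(x)-\ell(x_0)-g_\ell\cdot(x-x_0),\qquad L(x)=F(x_0)+\EE g_\ell\cdot(x-x_0).
\]
Then $F=L+\EE R_\ell$. The function $R_\ell$ is convex and nonnegative, and it is at most $12$ on $\BB$. For $u\in\kappa A\Omega$, \eqref{eq:localization} gives
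\[
\EE R_\ell(x_0+u)+\EE R_\ell(x_0-u)=F(x_0+u)+F(x_0-u)-2F(x_0)\le2a.
\]
The maximum $\lambda_\ell$ of $R_\ell$ on $x_0+\kappa A\Omega$ is attained at one of the $2^d$ vertices. Hence $\EE\lambda_\ell\le2^{d+1}a$.

\textbf{Step 1: a surrogate for the risk.} Apply Lemma \ref{lem:sets} with $\eta=\kappa\epsilon$ to the sets
\[
D(\ell,y)=\{z\in\RR^d:R_\ell(v+Az)\le y\},\qquad0<y<12.
\]
Let $X=(v+A\Omega)\cap\BB$. For $x=v+Az\in X$, define
\[
G(x)=L(x)+\EE\int_0^{12}\theta_{D(\ell,y)}(z)\,dy,\qquad x_\epsilon=(1-\epsilon)x+\epsilon x_0.
\]
With $m_\ell(x)=\min_{|u|\le\eta}R_\ell(x+Au)$, the two inequalities of Lemma \ref{lem:sets} give
\begin{equation}\label{eq:sandwich}
L(x)+\EE m_\ell(x)\le G(x)\le F(x).
\end{equation}
For $|u|\le\eta$, we can write
\[
x_\epsilon=(1-\epsilon)(x+Au)+\epsilon\Bigl(x_0-\frac{1-\epsilon}\epsilon Au\Bigr),
\]
and the point in the last bracket lies in $x_0+\kappa A\Omega$. Thus $R_\ell(x_\epsilon)\le(1-\epsilon)m_\ell(x)+\epsilon\lambda_\ell$. Take expectations, add $L(x_\epsilon)$, and use \eqref{eq:sandwich} and $F(x_0)\le F^*+a$. This yields
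\begin{equation}\label{eq:shrink}
0\le F(x_\epsilon)-F^*\le(1-\epsilon)\bigl(G(x)-F^*\bigr)+C_2\epsilon a.
\end{equation}
In particular, $G\ge F^*-2C_2\epsilon a$ on $X$.

\textbf{Step 2: estimating the surrogate.} Let $\mathcal N\subset X$ be a $\gamma$-net of $X$ with $O(\gamma^{-d})$ points. We obtain $L$ on $\BB$ within $\gamma/2$ from $d+1$ queries. Let $p(\ell)$ be the law of the following random element of $\mathcal U$: choose $y$ uniformly in $(0,12)$, and then choose one of the $J$ summands of $\theta_{D(\ell,y)}$ uniformly. If $U$ has law $\EE p(\ell)$, then
\[
G(x)-L(x)=12J\,\EE U(z),\qquad\EE U(z)^2\le\EE U(z)\le1/J.
\]
Apply Lemma \ref{lem:sampling} with $m=\lceil CJ\gamma^{-2}\log(1/\gamma)\rceil$ and $N=\lceil\gamma^{-C}\rceil$. By Lemma \ref{lem:standard}(2) and a union bound, with probability at least $1-\gamma$ we obtain $\widehat G$ with $|\widehat G-G|\le\gamma$ on $\mathcal N$. The number of queries is as stated. From now on we assume that this event occurs.

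\textbf{Step 3: the new localization.} Put
\[
Z=\Bigl\{x\in\mathcal N:\widehat G(x)\le\min_{\mathcal N}\widehat G+2C_2\epsilon a+3\gamma\Bigr\},\qquad V=\conv Z+\gamma\BB.
\]
Some $x^\sharp\in\mathcal N$ is within $\gamma$ of $x^*$. By \eqref{eq:sandwich} and the lower bound on $G$,
\[
F^*-2C_2\epsilon a-\gamma\le\min_{\mathcal N}\widehat G\le\widehat G(x^\sharp)\le F^*+2\gamma.
\]
It follows that $x^\sharp\in Z$, and hence $x^*\in V$. It also follows that $G\le F^*+2C_2\epsilon a+6\gamma$ on $Z$. By \eqref{eq:shrink}, convexity and the Lipschitz bound,
\[
F\le F^*+3C_2\epsilon a+8\gamma\quad\text{on }(1-\epsilon)V+\epsilon x_0.
\]
Lemma \ref{lem:standard}(3) gives a point $v'$ and an invertible matrix $A'$ with $v'+d^{-1}A'\BB\subset V\subset v'+A'\BB$. Put $x_0'=(1-\epsilon)v'+\epsilon x_0$. Then $v',x_0'\in2\BB$ and $x^*\in v'+A'\Omega$. Moreover,
\[
x_0'+\kappa A'\Omega\subset x_0'+(1-\epsilon)d^{-1}A'\BB\subset(1-\epsilon)V+\epsilon x_0.
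\]
Thus $v'$, $x_0'$ and $A'$ form the required localization.
\end{proof}

It remains to iterate this lemma.

\begin{proof}[Proof of Theorem \ref{thm:rounds}]
The lower bound is Lemma \ref{lem:lower}. For the upper bound, start from $v=x_0=0$ and $A=I$, which is a localization at level $a_0=2$. Choose
\[
\epsilon=\frac{(\alpha/4)^{1/r}}{3C_2},\qquad\gamma=\frac\alpha{32C_2}.
\]
For small $\alpha$, we have $\gamma\le\epsilon$, $3C_2\epsilon\le1/2$ and $r\gamma\le1/3$. Apply Lemma \ref{lem:step} in each of the $r$ rounds, with levels $a_{k+1}=3C_2\epsilon a_k+8\gamma$. If a step cannot be carried out because an earlier one has failed, return $0$. With probability at least $2/3$, all the steps succeed, and the final level satisfies
\[
a_r\le2(3C_2\epsilon)^r+16\gamma\le\alpha.
\]
The projection of the final point $x_0$ onto $\BB$ then has excess risk at most $\alpha$. The total number of queries is $O(\alpha^{-d/(2r)-2}\log^{d/2+3}(1/\alpha))$, and tolerance $\alpha^C$ is sufficient.
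\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that, in every fixed dimension and at sufficiently small inverse polynomial tolerance, non-adaptive convex optimization takes $\alpha^{-d/2}$ statistical queries up to logarithmic factors. Learning the average of a population of convex losses through aggregation thus costs about as much as describing one loss. In dimension at least five, this requires queries that are nonlinear in the loss.

Three questions remain open. The first is the exact exponent for $r\ge2$ rounds, which we have only placed between $d/(2r)$ and $d/(2r)+2$. The second is the trade-off between the number of queries and the tolerance when $\tau$ lies between $\alpha^C$ and $\alpha$. The third is the exact complexity of linear queries, for which Theorem \ref{thm:linear} gives only a lower bound.

\appendix
\section{Auxiliary lemmas}

The first lemma lists three classical facts: Borell's moment comparison \cite{borell}, Bernstein's inequality \cite[Chapter 2]{blm}, and John's theorem \cite{john}.

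\begin{lemma}\label{lem:standard}
The following statements hold.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item There is an absolute constant $C_0\ge1$ such that $(\EE(v\cdot V)^4)^{1/2}\le C_0\,\EE(v\cdot V)^2$ for every random vector $V$ with a log-concave density and every vector $v$.
\item Let $X_1,\dots,X_m$ be independent copies of a random variable $X$ with $|X|\le1$ and $\EE X^2\le\sigma^2$. For $t>0$, with probability at least $1-2e^{-t}$,
\[
\Bigl|\frac1m\sum_{i=1}^mX_i-\EE X\Bigr|\le\sqrt{\frac{2\sigma^2t}m}+\frac{2t}m.
\]
\item For every compact convex set $V\subset\RR^d$ with nonempty interior, there are a point $v$ and an invertible matrix $A$ such that $v+d^{-1}A\BB\subset V\subset v+A\BB$.
\end{enumerate}
\end{lemma}

The second lemma concerns the following game.

\begin{definition}
Take a complete $M$-ary tree of depth $r$. Each internal node carries a pointer to one of its children, and each leaf carries a bit. All labels are independent and uniform. Player $k\in\{0,\dots,r\}$ sees the labels at depth $k$. In each of $r$ rounds, the players simultaneously broadcast $b$ bits each. A referee, who sees only the messages, must guess the bit reached by following the pointers from the root. We call this the \emph{pointer game of depth $r$}.
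\end{definition}

The bound below is an instance of round elimination \cite{mnsw,sv}. We include a proof for the form used in Lemma \ref{lem:lower}.

\begin{lemma}\label{lem:pointer}
Every protocol wins the pointer game of depth $r$ with probability at most $\frac12+r^{3/2}\sqrt{b/(2M)}$. In particular, for $r\ge1$, winning with probability $2/3$ requires $b\ge M/(18r^3)$.
\end{lemma}

\begin{proof}
Let $p_r$ be the optimal winning probability. By averaging, it is attained by a deterministic protocol. Since $p_0=1/2$, it suffices to prove that $p_r\le p_{r-1}+\sqrt{rb/(2M)}$.

Let $Z_j$ denote all the labels in the subtree of the $j$-th child of the root. Let $W$ be the first messages of players $1,\dots,r$. The root pointer is independent of $(W,Z_1,\dots,Z_M)$. Since the $Z_j$ are independent, the mutual informations satisfy $\sum_jI(W;Z_j)\le H(W)\le rb$. Let $\Delta(j,w)$ be the total variation distance between the law of $Z_j$ given $W=w$ and the uniform law. By the inequalities of Pinsker and Jensen,
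\[
\frac1M\sum_{j=1}^M\EE\Delta(j,W)\le\sqrt{\frac{rb}{2M}}.
\]

Now condition on the root pointer being $j$ and on $W=w$. The inputs of players $1,\dots,r$ remain independent, because each first message depends only on the input of its sender. Given an instance of depth $r-1$, these players can place it in the $j$-th subtree. Each then samples its other labels privately from their conditional law, given its labels in that subtree and its first message. If this condition has probability zero, it chooses them arbitrarily. The players then run rounds $2,\dots,r$. Everyone can compute the messages of player $0$, whose input is fixed.

If the instance has the conditional law of $Z_j$, this protocol has the conditional winning probability of the original one. If the instance is uniform, it wins with probability at most $p_{r-1}$. The conditional winning probability is therefore at most $p_{r-1}+\Delta(j,w)$. Averaging over $j$ and $w$ completes the proof.
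\end{proof}

\end{document}
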